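# Optimal Adaptive Scalarizations for Hypervolume Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomly weighted hypervolume scalarizations run in parallel and have nearly optimal hypervolume regret on the worst Pareto frontiers. Practitioners nevertheless adapt their scalarizations to the points already found. We determine what adaptivity gains. Suppose that the best $m$ points of a $k$-objective frontier have regret $O(m^{-\alpha})$. We show that the optimal regret of $T$ scalarizations solved in $r$ parallel rounds is $\tilde\Theta(T^{-\alpha(1-q^r)})$, where $q=1-\frac{k}{(k-1)(1+\alpha)}$. The lower bound holds for arbitrary monotone scalarizations, and one algorithm attains it without knowing $\alpha$. In particular, for every $\alpha>1/(k-1)$, matching the rate of the best $T$ points takes $\Theta(\log\log T)$ rounds. We then consider methods that only adapt the weights of the hypervolume scalarization. One simple rule attains every polynomial rate that any such method attains, and it reaches $\tilde O(T^{-\alpha})$ if and only if $\alpha(\lfloor k/2\rfloor-1)\le1$. This threshold comes from a new volume-sensitive bound on the number of corners of a union of boxes.

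## 1 Introduction

A problem with $k$ competing objectives is often solved by passing several scalarized versions of it to a single-objective solver. Each solve can be a full training run or a large integer program. Two resources therefore matter: the number of solves, and the number of times one must wait for results before choosing the next ones.

**Oblivious Scalarization.** Golovin and Zhang [2] introduced random hypervolume scalarizations. Zhang [1] proved that $T$ of them, with independent uniform weights, have hypervolume regret $O(T^{-1/(k+1)})$, and that on some frontiers every set of $T$ points has regret $\Omega(T^{-1/(k-1)})$. That paper proposes hypervolume regret as a standard for judging adaptive strategies. Its lower bound, however, applies even to an algorithm that knows the frontier. It measures the cost of describing a frontier and leaves open the cost of finding one.

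**Adaptive Scalarization.** Many methods update their weights [3] or score candidates against the points already found [4]. Repeatedly maximizing the hypervolume improvement comes within $e^{-T/m}$ of the best $m$ points, by submodularity [5], but takes $T$ sequential rounds. Competitive analyses exist for $\epsilon$-Pareto sets [6] and for convex curves [7]. Exact enumeration methods probe the corners of the undominated region [8]. A set of $m$ points has $\Theta(m^{\lfloor k/2\rfloor})$ such corners in the worst case [9, 10]. To our knowledge, optimal hypervolume regret was not known as a function of the number of rounds, or for adaptive weights.

**Regret Relative to the Best Points.** As in nonlinear approximation [11], we group frontiers by the regret $R_m$ of their best $m$ points. Every frontier has $R_m=O(m^{-1/(k-1)})$. The decay is faster for frontiers that are finite or of low intrinsic dimension. We ask how much of this advantage can be realized through scalarizations.

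### 1.1 Our Contributions

We work in the white-box setting of [1], where each scalarized problem is solved exactly, and we keep $k\ge2$ fixed. Let $\mathcal F_\alpha$ be the class of frontiers with $R_m=O(m^{-\alpha})$, where $\alpha\ge1/(k-1)$.

**Rounds and Regret.** We find the optimal regret for every number of rounds, over all monotone scalarizations.

**Theorem 1 (Informal Restatement of Theorem 5 and Corollary 8).** *The minimax regret on $\mathcal F_\alpha$ of $T$ scalarizations in $r$ rounds is*
$$\tilde\Theta\big(T^{-\alpha(1-q^r)}\big),\qquad q=1-\frac{k}{(k-1)(1+\alpha)}.$$
*For $r=1$, uniformly weighted hypervolume scalarizations attain it up to a constant factor.*

The worst case $\alpha=1/(k-1)$ has $q=0$, and it is the only class on which adaptivity fails to improve the exponent. For $k=3$ and $\alpha=1$, one, two and three rounds give $T^{-3/4}$, $T^{-15/16}$ and $T^{-63/64}$. Theorems 6 and 7 treat general decay profiles. Exponents of a similar form occur in batched bandits [12, 13], and rounds of adaptivity have been studied for submodular maximization with value queries [14].

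**Adaptive Weights.** The algorithm behind Theorem 1 combines many hypervolume scalarizations in one objective. We also determine when changing the weights alone is enough.

**Theorem 2 (Informal Restatement of Theorems 10 and 12).** *There is a rule for adapting the weights that attains, in $O(\log\log T)$ rounds, every polynomial rate on $\mathcal F_\alpha$ that any adaptive sequence of hypervolume scalarizations attains. The rate $\tilde O(T^{-\alpha})$ is attainable in this way if and only if*
$$\alpha\,(\lfloor k/2\rfloor-1)\le1 .$$

In summary, we:

- Prove that uniform hypervolume scalarizations are the optimal oblivious scheme on all of these classes at once.
- Give matching upper and lower bounds, up to logarithms, for every fixed number of rounds.
- Give an optimal reweighting rule, which on each individual frontier also competes with the shortest certificate of small regret.
- Find the exact threshold beyond which reweighting is polynomially weaker than general scalarization.

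## 2 Problem Setting and Notation

Let $\mathcal Y\subseteq[0,1]^k$ be a nonempty compact set of objective vectors, all to be maximized. Inequalities between vectors hold coordinatewise, and $x<y$ is strict in every coordinate. We say that $y$ dominates $x$ if $x\le y$. Put
$$D(Y)=\bigcup_{y\in Y}[0,y],\qquad \mathcal{HV}(Y)=\operatorname{vol}D(Y),\qquad D=D(\mathcal Y).$$
The **hypervolume regret** of $Y\subseteq\mathcal Y$ is $\operatorname{Reg}(Y)=\mathcal{HV}(\mathcal Y)-\mathcal{HV}(Y)$, and $R_m=\min_{|Y|\le m}\operatorname{Reg}(Y)$.

Constants $c,C>0$ depend only on $k$ and, where it appears, $\alpha$. They may change from line to line. A tilde hides powers of logarithms. We write
$$\kappa=\frac{k-1}{k},\qquad p=\frac1{1+\alpha},\qquad h=\lfloor k/2\rfloor .$$

### 2.1 Scalarizations and Classes of Frontiers

A *scalarization* is any nondecreasing, upper semicontinuous function $s:[0,1]^k\to\mathbb R$. A *call* returns a maximizer of $s$ over $\mathcal Y$, its *answer*. An *$(r,T)$-algorithm* makes at most $T$ calls in $r$ rounds and outputs the set of answers. The calls of a round may depend on earlier rounds and on internal randomness. Our upper bounds hold however ties are broken. Our lower bounds hold with lexicographic tie-breaking, under which every answer is Pareto optimal.

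Up to a monotone transformation, the **hypervolume scalarization** with weight $\lambda>0$ and reference point $z$ is
$$s_{\lambda,z}(y)=\min_j\,(y_j-z_j)/\lambda_j .$$
We use three elementary facts.

**Lemma 3.**

(a) *If a point $x$ on the line $z+\mathbb R\lambda$ satisfies $x\le y$, and $s_{\lambda,z}(y')\ge s_{\lambda,z}(y)$, then $x\le y'$.*

(b) *If $\mathcal Y$ lies in a cube $Q$ of side $\ell$ and $n\ge1$ is an integer, then at most $n^{k-1}$ points of $\mathcal Y$ dominate all of $D\cap Q$ except volume $k\ell^k/n$.*

(c) *For $v\in(0,1]$, the set $\{w\in[0,1]^k:\prod_jw_j\le v\}$ has volume at most $v\ln^{k-1}(e/v)$.*

Formally, $\mathcal F_\alpha$ is the class of sets with $R_m\le2k\,m^{-\alpha}$ for all $m\ge1$. By Lemma 3(b), $\mathcal F_{1/(k-1)}$ contains every $\mathcal Y$. We also allow decay that is not a power law.

**Definition 4.** A **profile** is a nonincreasing function $N:(0,1]\to[1,\infty)$ such that $N(1)=1$ and $N(\delta)\delta^{k-1}$ is nondecreasing. For $\Gamma\ge1$, we write $\mathcal Y\in\mathcal F(N,\Gamma)$ if, for every $\delta$, some set of at most $\Gamma N(\delta)$ points has regret at most $\Gamma N(\delta)\delta^k$. For real $T\ge1$, define
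$$\delta_0=1,\qquad \delta_{j+1}=\delta_j\left(\frac{N(\delta_j)}{T}\right)^{\frac1{k-1}},\qquad \rho_r(T)=N(\delta_r)\,\delta_r^k. \tag{1}$$

By induction, $N(\delta_j)\le T$ and $\delta_{j+1}\le\delta_j$. One can think of $N(\delta)$ as the number of unresolved cubes of side $\delta$. A round spends $T/N(\delta)$ calls on each of them and refines it at the rate in Lemma 3(b).

## 3 Batched Hypervolume Scalarizations

We begin with the algorithm of [1]. As in that paper, the reference point of the scalarization is kept away from the frontier.

**Theorem 5 (One Round).** *Call $s_{\lambda,-\mathbf 1}$ for $T$ independent weights $\lambda$, uniform on the positive part of the unit sphere. For every $\mathcal Y$ and every $m\ge1$,*
$$\mathbb E\operatorname{Reg}\le R_m+Cm\,T^{-k/(k-1)}.$$
*In particular, $\mathbb E\operatorname{Reg}\le C\Gamma\rho_1(T)$ on every class $\mathcal F(N,\Gamma)$.*

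Later rounds face two difficulties. The unresolved regions can have any aspect ratio, and the undominated region can have many corners that hide nothing. CornerRestart (Algorithm 1 in Appendix A) draws a random aspect ratio and ranks the corners of the corresponding grid at random. One call then selects a uniformly random corner with feasible volume above it, and solves a hypervolume scalarization restarted near that corner.

**Theorem 6 (Regret of CornerRestart).** *Let $T\ge2$ and $L=C(r\log T)^{2k+1}$. CornerRestart, given only $r$ and $T$, has both of the following guarantees.*

(a) *If $\mathcal Y\in\mathcal F(N,\Gamma)$ and $T\ge\Gamma L$, then $\mathbb E\operatorname{Reg}\le\Gamma L\,\rho_r\big(T/(\Gamma L)\big)$.*

(b) *For every $\mathcal Y$ and every $1\le m\le T/L$, we have $\mathbb E\operatorname{Reg}\le2R_m+T2^{-r}$.*

### 3.1 Lower Bounds and Optimality

An arbitrary scalarization can inspect every part of the frontier at once, and its answer also reveals which points are absent. Our lower bound places each hidden cube behind $k$ guard points. Monotonicity forces the positions at which a call can get past these guards to form a chain.

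**Theorem 7 (Lower Bound for All Scalarizations).** *For every profile $N$ and all $r,T\ge1$, there is a distribution on sets in $\mathcal F(N,C^r)$, each with at most $C^rN(\delta_r)$ points, under which every $(r,T)$-algorithm has*
$$\mathbb E\operatorname{Reg}\ge c^r\rho_r(T).$$

Recursion (1) gives $\rho_r(T/L)\le L^{2r}\rho_r(T)$. So for fixed $r$ and any sufficiently large fixed $\Gamma$, the minimax regret on $\mathcal F(N,\Gamma)$ is $\tilde\Theta(\rho_r(T))$ for every profile.

**Corollary 8.** *Let $q=1-\frac{k}{(k-1)(1+\alpha)}$.*

(a) *For fixed $r$, the minimax expected regret of $(r,T)$-algorithms on $\mathcal F_\alpha$ is $\tilde\Theta(T^{-\alpha(1-q^r)})$. For $r=1$ no logarithms are lost.*

(b) *For $\alpha>1/(k-1)$, the number of rounds necessary and sufficient for regret $\tilde O(T^{-\alpha})$ on $\mathcal F_\alpha$ is $(1+o(1))\ln\ln T/\ln(1/q)$.*

(c) *For fixed $r$ and $C^r\le m\le T$, the minimax expected regret on sets of at most $m$ points is $m^{-1/(k-1)}(m/T)^{rk/(k-1)}$, up to powers of $\log T$.*

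## 4 Adaptively Weighted Scalarizations

A call to $s_{\lambda,z}$ with optimal value $t$ also shows that no feasible point lies strictly above its *exit point* $z+t\lambda$. The *gap region* consists of the points of $[0,1]^k$ that are neither dominated by an answer nor strictly above an exit point. Its volume $V$ bounds the regret. No smaller bound follows from the answers, because they are consistent with the whole gap region being feasible.

A *sandwich of size $m$* consists of at most $m$ points $y_i\in D$ and at most $m$ points $e_i$ with $\{x>e_i\}\cap D=\emptyset$. Its gap is the volume of the part of the unit cube outside all the sets $[0,y_i]$ and $\{x>e_i\}$. Let $S_m$ be the infimum of this gap. No $m$ hypervolume scalarizations can certify a regret below $S_m$, even if they are chosen with knowledge of $\mathcal Y$.

GapSampling (Algorithm 2) keeps $z=0$ and aims each weight at a uniformly random point of the gap region. Sampling from an undecided region is a familiar idea in active learning [15] and in monotone Monte Carlo estimation [16].

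**Theorem 9 (Instance Optimality).** *Let $L=C(r\log T)^k$ and $T\ge2$. For every $\mathcal Y$ and every $1\le m\le T/(2L)$, GapSampling ends with $\mathbb EV\le2S_m+2^{1-r}$.*

Thus, whenever some $m$ hypervolume scalarizations certify regret $\epsilon$, GapSampling certifies $3\epsilon$ in expectation with $m\cdot\operatorname{polylog}(m/\epsilon)$ calls.

We next compare with algorithms that need not certify anything. Let $\Delta$ be a down-set in an integer box $\mathbb B=\prod_j\{1,\dots,n_j\}$. Its *corners* are the minimal points of $\mathbb B\setminus\Delta$. We say that $\Delta$ has *weight at most $W$* if $|\mathbb B|\le W$ and, for each $m\ge1$, at most $m$ points of $\Delta$ dominate all but $Wm^{-\alpha}$ points of $\Delta$. Let $H_\alpha(W)$ be the largest number of corners of such a set.

**Theorem 10 (Optimality of GapSampling).** *For $0<\beta\le\alpha$, the following are equivalent.*

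(a) *Some algorithm using $T$ hypervolume scalarizations, with arbitrary weights, reference points and number of rounds, has expected regret $\tilde O(T^{-\beta})$ on $\mathcal F_\alpha$.*

(b) *$H_\alpha(W)=\tilde O(W^{(1-p)/\beta})$.*

(c) *GapSampling with $\lceil(1+\alpha)\ln\ln T\rceil+1$ rounds has expected regret $\tilde O(T^{-\beta})$ on $\mathcal F_\alpha$.*

The classical bound of $O(m^h)$ corners is too weak to decide (b). The following bound charges corners to the volume that each box adds.

**Lemma 11 (Volume-Sensitive Corner Bound).** *Let $\Delta\subseteq\mathbb B$ be the union of the integer boxes $[\mathbf 1,y^1],[\mathbf 1,y^2],\dots$, and let $V_i$ count the points of the $i$-th box that lie in no earlier box. The number of corners of $\Delta$ is at most*
$$C\,(\log2|\mathbb B|)^{k^2}\Big(1+\sum_{i:\,V_i>0}V_i^{\,1-1/h}\Big).$$

**Theorem 12 (Threshold for Reweighting).** *If $\alpha(h-1)\le1$, the statements of Theorem 10 hold with $\beta=\alpha$. If $\alpha(h-1)>1$, they can hold only if*
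$$\beta\le\alpha\left(\frac12+\frac{h}{2(h-1)(1+\alpha)}\right)<\alpha .$$

With two or three objectives, reweighting is therefore enough for every $\alpha$. With four or five, it is enough exactly when $\alpha\le1$. Beyond the threshold GapSampling remains optimal among reweighting methods, but we do not determine the value of its exponent. All our bounds count calls rather than the solver's running time, and the powers of the logarithms grow with $k$.

## A Grids and Algorithms

A *shape* is a vector $\sigma\in\{1,\frac12,\frac14,\dots\}^k$. Its volume is $|\sigma|=\prod_j\sigma_j$, and its grid is $\zeta+\prod_j\sigma_j\mathbb Z$. The shift $\zeta$ is the same for all shapes, and it is $0$ except in the proof of Theorem 10. For an up-set $U$ of $[0,1]^k$, the *$\sigma$-corners* of $U$ are its minimal grid points. We write $\mathbf e_j$ for the $j$-th unit vector. Both algorithms run $r$ rounds of $B=\lfloor T/r\rfloor$ independent calls.

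**Algorithm 1: CornerRestart.** Let $J=\lceil2r\log_2T\rceil+2$, and let $Y$ be the set of answers from earlier rounds. For each call:

1. Draw $\sigma$ uniformly from the shapes with all sides at least $2^{-J}$, and draw $\xi$ uniformly from $\prod_j[-4\sigma_j,4\sigma_j]$.
2. Give the $\sigma$-corners $g$ of $[0,1]^k\setminus D(Y)$ ranks $\pi(g)=1,2,\dots$ in uniformly random order.
3. Maximize the following function, taken to be $0$ if there are no corners:
$$s(y)=\max_g\ \mathbf 1[y\ge g+\sigma]\Big(\pi(g)+\tfrac13\tanh s_{\sigma,\,g+\xi}(y)\Big).$$

This function is nondecreasing and upper semicontinuous. Call a corner *live* if $g+\sigma\in D$. As in min-wise hashing [17], the live corner $g$ of highest rank is uniform among the live corners. The answer maximizes $s_{\sigma,g+\xi}$ over $\{y\in\mathcal Y:y\ge g+\sigma\}$.

**Algorithm 2: GapSampling.** For each call, draw $x$ uniformly from the gap region left by earlier rounds, and maximize $s_{\lambda,0}$ with $\lambda=x/\|x\|$. Stop if the gap region has volume zero.

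## B Missing Proofs

*Proof of Lemma 3.* (a) The inequality $z+t\lambda\le y$ is equivalent to $s_{\lambda,z}(y)\ge t$.

(b) Rescale so that $Q=[0,1]^k$. For each $w\in\{\frac1n,\dots,1\}^{k-1}$, consider the points of $\mathcal Y$ whose first $k-1$ coordinates are at least $w$. If there are any, select one with largest last coordinate. The selected points dominate every $x\ge0$ with $x+\mathbf 1/n\in D$. These $x$ form a translate of $D\cap[\frac1n,1]^k$, which has volume at least $\operatorname{vol}D-k/n$.

(c) The volume equals $v\sum_{i<k}\ln^i(1/v)/i!$. ∎

*Proof of Theorem 5.* Fix $y\in\mathcal Y$ and $x\in[0,y]$. Put $w=y-x$ and $f_j=\prod_{l\ne j}w_l$. The pyramid with apex $-\mathbf 1$ over the upper $j$-th facet of $[x,y]$ has volume at least $f_j/k$ and lies within distance $2\sqrt k$ of its apex. So each random ray meets $[x,y]$ with probability at least $c\sum_jf_j$. When it does, the answer dominates $x$ by Lemma 3(a).

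The change of variables $w\mapsto f$ has $dw=\frac1{k-1}\prod_jf_j^{1/(k-1)-1}df$. Hence the output $Y$ satisfies
$$\mathbb E\operatorname{vol}\big([0,y]\setminus D(Y)\big)\le\left(\int_0^\infty e^{-cTf}f^{\frac1{k-1}-1}\,df\right)^k=CT^{-k/(k-1)}.$$
Sum this over an optimal set of $m$ points. The last claim follows because $\delta_1=T^{-1/(k-1)}$. ∎

### B.1 Proofs for CornerRestart

The first lemma shows that every box in an up-set lies near a corner of a suitable grid.

**Lemma 13.** *Let $U$ be an up-set of $[0,1]^k$, let $x\in U$, and let $x<y\in[0,1]^k$. There are a shape $\sigma>(y-x)/4$ and a $\sigma$-corner $g$ of $U$ with $\sigma\le y-g<4\sigma$.*

*Proof.* Call $(\sigma,g)$ admissible if it satisfies these inequalities and $g$ is a $\sigma$-grid point of $U$. One such pair is obtained by choosing $2\sigma\le y-x<4\sigma$ and rounding $x$ up to the grid. There are finitely many. Choose one with $|\sigma|$ largest and then with $g$ minimal.

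Suppose $g$ is not a corner. Then $g'=g-\sigma_j\mathbf e_j\in U$ for some $j$. The pair $(\sigma,g')$ is not admissible, so $y_j-g_j\ge3\sigma_j$. Both $y_j-g_j$ and $y_j-g'_j$ therefore lie in $[3\sigma_j,5\sigma_j)$. One of $g,g'$ belongs to the grid with $\sigma_j$ doubled. It gives an admissible pair of larger volume, a contradiction. ∎

Fix the current set $Y$ of answers, and let $n_\sigma$ be the number of live $\sigma$-corners.

**Lemma 14.** *Let $o_1,\dots,o_m\in\mathcal Y$, and let $v_i$ be the volume of $E_i=[0,o_i]\setminus D(Y\cup\{o_1,\dots,o_{i-1}\})$. Then*
$$n_\sigma|\sigma|^\kappa\le(k+1)\sum_iv_i^\kappa+|\sigma|^{-1/k}\operatorname{Reg}(\{o_1,\dots,o_m\}).$$

*Proof.* Both sides scale in the same way under a rescaling of the axes, so take $\sigma=\mathbf 1$. Let $Z$ be the union of the open cells $(g,g+\mathbf 1)$ over live corners. Then $Z\subseteq D\setminus D(Y)$ and $\operatorname{vol}Z=n_\sigma$. The corners form an antichain, so each axis-parallel line meets $Z$ in length at most $1$.

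Fix $i$ with $v_i>0$ and put $t=v_i^{1/k}$. If $x\in E_i$, then $[x,o_i]\subseteq E_i$. So the part of $E_i$ where $(o_i-x)_l>t$ has a projection along axis $l$ of measure at most $v_i/t=v_i^\kappa$. It therefore meets $Z$ in volume at most $v_i^\kappa$. After removing these $k$ parts, the rest of $E_i$ lies in a cube of side $t$, and meets $Z$ in volume at most $t^{k-1}=v_i^\kappa$. Finally, $Z\setminus\bigcup_iE_i\subseteq D\setminus D(\{o_1,\dots,o_m\})$. ∎

Let $I(Y)=\sup_{y\in D}\operatorname{vol}([0,y]\setminus D(Y))$ be the largest available hypervolume improvement. Adding an optimal set of $m$ points to $Y$ shows that
$$\operatorname{Reg}(Y)\le R_m+mI(Y). \tag{2}$$
Put $\Lambda=CJ^{k-1}$, with $C$ sufficiently large.

**Lemma 15.** *Let $2^{2-J}\le\tau\le1$. Suppose that $n_\sigma|\sigma|^\kappa\le A$ for every shape used by the algorithm with $|\sigma|\ge4^{-k}\tau$, and that $B\ge CJ^{k+1}A/\tau^\kappa$. With probability at least $1-4^{-J}$, the set $Y'$ of answers after one more round has $I(Y')\le\Lambda\tau$.*

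*Proof.* Let $P=[x,y]\subseteq D$ be a product of dyadic intervals with volume at least $\tau$, and suppose $x\notin D(Y)$. Lemma 13 gives a shape $\sigma$ and a corner $g$. This corner is live because $g+\sigma\le y$. Also $P\subseteq[g-3\sigma,g+4\sigma]$, all sides of $\sigma$ exceed $\tau/4\ge2^{-J}$, and $|\sigma|\ge4^{-k}\tau$.

A given call selects $\sigma$ and $g$ with probability $(J+1)^{-k}/n_\sigma$. Its line meets $P$ whenever $g+\xi\in P-[0,1]\sigma$, and this set lies in $[g-4\sigma,g+4\sigma]$. In coordinates where $\sigma=\mathbf 1$, the volume of this set is at least the largest facet area of $P$. That area is at least the geometric mean of the facet areas, which is $(\operatorname{vol}P/|\sigma|)^\kappa$.

Some feasible point dominates $y\ge g+\sigma$. So if the line meets $P$, the answer dominates $x$ by Lemma 3(a). Each call thus dominates $x$ with probability at least
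$$\frac{\tau^\kappa}{8^k(J+1)^kn_\sigma|\sigma|^\kappa}\ge\frac{c\,\tau^\kappa}{J^kA}.$$
There are at most $2^{k(J+1)}$ boxes $P$. By a union bound, with probability at least $1-4^{-J}$ all their lower vertices lie in $D(Y')$.

On this event, take $y\in D$ and $x\in[0,y]\setminus D(Y')$ with $x<y$. The box $[x,y]$ is disjoint from $D(Y')$ and contains a dyadic box with at least $4^{-k}$ of its volume. Hence $\prod_j(y_j-x_j)<4^k\tau$. Lemma 3(c) gives $I(Y')\le\Lambda\tau$. ∎

*Proof of Theorem 6.* (a) Define $\delta_j$ by (1) with $T'=T/(\Gamma L)$ in place of $T$. For $j\le r$ we have $\delta_j^k\ge T^{-2r}\ge2^{2-J}$. We show that $I(Y)\le\Lambda\delta_j^k$ after round $j$, except with probability $j4^{-J}$. This is clear for $j=0$.

Suppose it holds for $j$, and put $\eta_t=2^{-t}\delta_j$. Apply Lemma 14 to the concatenation of the sets given by Definition 4 at the scales $\eta_0,\dots,\eta_J$.

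- The first set contributes at most $\Gamma N(\delta_j)(\Lambda\delta_j^k)^\kappa$ to $\sum_iv_i^\kappa$.
- For $t\ge1$, set $t$ has at most $\Gamma N(\eta_t)$ points, and their $v_i$ sum to at most $\Gamma N(\eta_t)(2\eta_t)^k$. By Hölder's inequality it contributes at most $\Gamma N(\eta_t)(2\eta_t)^{k-1}\le2^{k-1}\Gamma N(\delta_j)\delta_j^{k-1}$.
- Since $\eta_J\le|\sigma|^{1/k}$, the last term of Lemma 14 is at most $\Gamma N(\eta_J)\eta_J^{k-1}\le\Gamma N(\delta_j)\delta_j^{k-1}$.

We may therefore take
$$A=C\Gamma\Lambda N(\delta_j)\delta_j^{k-1}=C\Gamma\Lambda T'\delta_{j+1}^{k-1}.$$
The choice of $L$ gives $B\ge C\Gamma J^{2k}T'$, so Lemma 15 with $\tau=\delta_{j+1}^k$ completes the induction. By (2), the final regret is at most $\Gamma(1+\Lambda)\rho_r(T')$, except with probability $r4^{-J}\le\rho_r(T')$.

(b) Let $\tau_j=\max\{2^{-j},R_m/(m\Lambda)\}$, and suppose $I(Y)\le\Lambda\tau_j$. Apply Lemma 14 to an optimal set of $m$ points. For $|\sigma|\ge4^{-k}\tau_{j+1}$ it gives
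$$n_\sigma|\sigma|^\kappa\le(k+1)m(\Lambda\tau_j)^\kappa+4R_m\tau_{j+1}^{-1/k}\le Cm\Lambda\tau_{j+1}^\kappa .$$
Since $B\ge CJ^{2k}m$, Lemma 15 applies with $\tau=\tau_{j+1}$. By induction and (2),
$$\mathbb E\operatorname{Reg}\le R_m+m\Lambda\tau_r+r4^{-J}\le2R_m+T2^{-r}.\qquad∎$$

### B.2 Proofs of the Lower Bound

*Proof of Theorem 7.*

**Construction.** We use two operations on a cube $Q$.

- *Hide$(Q,b)$*, for even $b$. Identify $Q$ with $[0,b+1]^k$ and draw $g$ uniformly from $\{1,\dots,b\}^k$. The child cube is $Q_g=[g,g+\mathbf 1]$. It is *low* if $g_1\le b/2$. Add $k$ *guards* to $\mathcal Y$, where guard $l$ has coordinate $l$ equal to $g_l$ and all other coordinates equal to $b+1$.
- *Split$(Q,a)$*. Identify $Q$ with $[0,ka]^k$. The children are the $a^{k-1}$ cubes $[g,g+\mathbf 1]$ with $g_1,\dots,g_{k-1}\in\{0,\dots,a-1\}$ and $\sum_lg_l=(k-1)a$.

Put $n_j=N(\delta_j)$ and
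$$a_j=\left\lceil(20k\,n_j/n_{j-1})^{\frac1{k-1}}\right\rceil,\qquad b_j=2\left\lceil(T/n_j)^{\frac1{k-1}}\right\rceil .$$
The cube of level $0$ is $[0,1]^k$. From each cube $Q$ of level $j-1$, Hide$(Q,b_j)$ produces a cube $Q'$, and Split$(Q',a_j)$ produces cubes $Q''$. Applying Hide$(Q'',2)$ to each of these produces the cubes of level $j$. All random choices are independent. The set $\mathcal Y$ consists of all guards and the top vertices of the cubes of level $r$.

By (1), the side $\ell_j$ of a level-$j$ cube satisfies $c^j\delta_j\le\ell_j\le\delta_j$. There are at most $C^jn_j$ such cubes, so $|\mathcal Y|\le C^rn_r$.

For any cube $Q$ of the construction, let $\mathcal Y_Q$ be the set of points created in $Q$ and its descendants. By induction down the tree, these are exactly the points of $\mathcal Y$ strictly above the bottom vertex of $Q$. Indeed, each guard of the parent shares a coordinate with that vertex, and each sibling lies below it in some coordinate.

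**Membership in the class.** For $\delta\le\delta_r$, take all of $\mathcal Y$. Otherwise choose $j$ with $\delta_j<\delta\le\delta_{j-1}$. Take all guards created up to and including the first Hide operation of level $j$. There are at most $C^rn_{j-1}$ of them. They dominate all of $D$ outside the cubes $Q'$ produced by that operation.

Let $\ell'$ be the side of these cubes, and put $n=\lceil\ell'/\delta\rceil$. By Lemma 3(b), $n^{k-1}$ further points in each $Q'$ leave volume at most $k\ell'^k/n\le kn^{k-1}\delta^k$ there. We have $n_{j-1}\le N(\delta)$ and
$$n_{j-1}\ell'^{\,k-1}\le n_{j-1}\delta_{j-1}^{k-1}\,\frac{n_j}{T}=n_j\delta_j^{k-1}\le N(\delta)\delta^{k-1}.$$
So $n_{j-1}n^{k-1}\le2^{k-1}N(\delta)$, which proves $\mathcal Y\in\mathcal F(N,C^r)$.

**One call.** A scalarization with lexicographic tie-breaking defines a total order $\succ$ extending the coordinatewise order. The call *enters* $Q$ if its answer lies in $\mathcal Y_Q$. It *touches* $Q$ if $\operatorname{top}(Q)\succeq$ its answer. Equivalently, it touches $Q$ if $\operatorname{top}(Q)\succ y$ for all $y\in\mathcal Y\setminus\mathcal Y_Q$. Entering implies touching.

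Fix a call and a cube $Q$ to which Hide$(Q,b)$ is applied. Condition on all choices made outside $Q$. We claim that
$$\Pr(Q_g\text{ is low and touched})\le2k\,b^{1-k}\Pr(\text{the call enters }Q). \tag{3}$$

Whether $Q_g$ is touched depends only on $g$. Let $\mathcal T$ be the set of positions at which it is touched. If $g,g'\in\mathcal T$ and $g'_l>g_l$, then
$$\operatorname{top}(Q_{g'})\succ(\text{guard $l$ of }g')\succeq\operatorname{top}(Q_g).$$
So $\mathcal T$ contains no incomparable pair, and $|\mathcal T|\le kb$.

If $\mathcal T$ has no low position, (3) is trivial. Otherwise fix a low $g\in\mathcal T$. Every position $g'$ that is not low has a first guard dominating $\operatorname{top}(Q_g)$, and this guard beats every point outside $\mathcal Y_Q$. So the call enters $Q$ with probability at least $1/2$, which proves (3).

**Several rounds.** Fix the internal randomness of the algorithm. The level-$0$ cube is *alive*. A level-$j$ cube is a *candidate* if its level-$(j-1)$ ancestor is alive and both Hide operations between them gave low children. A candidate is *alive* if no call of round $j$ touches it. An alive cube of level $j$ is then untouched in all rounds up to $j$, since descendants of an untouched cube are untouched.

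Let $\mathcal H_j$ reveal which level-$j$ cubes are alive, together with all choices not made inside them. Every answer in the first $j$ rounds beats the top vertex of every alive level-$j$ cube. Changing the choices inside these cubes therefore changes neither these answers nor the set of alive cubes. Consequently $\mathcal H_j$ determines the calls of round $j+1$, and given $\mathcal H_j$ the unrevealed choices are still independent and uniform.

Let $X_j$ count the alive cubes of level $j$, and condition on $\mathcal H_{j-1}$. The expected number of candidates is $a_j^{k-1}X_{j-1}/4$. Fix a call of round $j$. Apply (3) first to the cubes $Q''$, where $2k\,2^{1-k}\le2$, and then to the alive cubes $Q$ of level $j-1$. The expected number of candidates touched by this call is at most
$$2\sum_Q\sum_{Q''}\Pr(Q'\text{ low},\ Q''\text{ entered})\le2\sum_Q\Pr(Q'\text{ low and touched})\le4k\,b_j^{1-k}.$$
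Both inequalities use that an answer lies in only one cube of a given generation. Summing over at most $T$ calls gives
$$\mathbb EX_j\ge5k\,\frac{n_j}{n_{j-1}}\,\mathbb EX_{j-1}-4k\,n_j .$$
So $\mathbb EX_j\ge n_j$ by induction. The interior of an alive level-$r$ cube lies in $D$ and is dominated by no answer. Hence $\mathbb E\operatorname{Reg}\ge n_r\ell_r^k\ge c^r\rho_r(T)$. ∎

*Proof of Corollary 8.* (a) Let $N(\delta)=\delta^{-kp}$. Then (1) gives $N(\delta_j)=T^{1-q^j}$ and $\rho_r(T)=T^{-\alpha(1-q^r)}$. Since $\mathcal F_\alpha\subseteq\mathcal F(N,2k)$, Theorems 5 and 6 give the upper bounds.

Conversely, every set in $\mathcal F(N,\Gamma)$ has $R_m\le\Gamma^{1+\alpha}m^{-\alpha}$. Shrink the instances of Theorem 7 so that volumes are divided by $C^{r(1+\alpha)}$. They then lie in $\mathcal F_\alpha$ and give the lower bound $c^rT^{-\alpha(1-q^r)}$.

(b) For $r=\lceil\ln\ln T/\ln(1/q)\rceil$ we have $T^{\alpha q^r}\le e^\alpha$, and $L$ is polylogarithmic in $T$. For $r\le(1-\eta)\ln\ln T/\ln(1/q)$ with fixed $\eta>0$, the lower bound is at least $T^{-\alpha}\exp(\alpha\ln^\eta T)/\operatorname{polylog}T$.

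(c) For $N(\delta)=\min\{\delta^{1-k},m\}$, recursion (1) gives $\rho_r(T)=m^{-1/(k-1)}(m/T)^{rk/(k-1)}$. Sets of at most $m$ points lie in $\mathcal F(N,2^k)$ by Lemma 3(b), which gives the upper bound. For the lower bound, apply Theorem 7 with $m/C^r$ in place of $m$. ∎

### B.3 Proofs for Adaptive Weights

*Proof of Theorem 9.* Let $G_j$ be the gap region after $j$ rounds, let $V_j$ be its volume, and put $u_j=\mathbb EV_j+B^{-j}$. Fix a sandwich of size $m$, where we may assume $e_i\ge0$. Let $x\in G_j$.

If $x\le y_i$, then $[x,y_i]\subseteq G_j\cap D$. A sample in this box produces an answer dominating $x$. If $x>e_i$, then $(e_i,x]\subseteq G_j\setminus D$. A sample in this box produces an exit point strictly below $x$. In either case, if the box has sides $w_l$, then $x$ survives the round with probability at most $\exp(-B\prod_lw_l/V_j)$.

For $\theta\le1$, Lemma 3(c) gives
$$\int_{[0,1]^k}e^{-\prod_lw_l/\theta}\,dw=\int_0^\infty e^{-t}\operatorname{vol}\Big\{\prod_lw_l\le t\theta\Big\}\,dt\le2\theta\ln^{k-1}(e/\theta).$$
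Take $\theta=(V_j+B^{-j})/B$ and sum over the sandwich. For every $m\ge1$ we obtain
$$u_{j+1}\le S_m+\frac{Lm}{T}\,u_j. \tag{4}$$
Using only the first case, with an optimal set of $m$ points, we similarly obtain
$$\mathbb E[\text{regret after round }j+1]\le R_m+\frac{Lm}{T}\,u_j. \tag{5}$$
The theorem follows from (4), since $u_0=2$ and $Lm/T\le1/2$. ∎

*Proof of Theorem 10.* Clearly (c) implies (a).

**(a) implies (b).** Let $\Delta\subseteq\mathbb B$ have weight at most $W$ and have $H$ corners. Since $p\le(1-p)/\beta$, we may assume $H\ge2W^p$. Put $n=\lceil W^p\rceil$ and $T=\lfloor H/2\rfloor$.

Let $\mathcal Y$ contain $\Delta$ and the points $u-\mathbf e_j$ for all corners $u$ and all $j$. Those of the latter points that are not in $\Delta$ have a zero coordinate and add no volume. Choose $n$ corners uniformly at random, and for each chosen $u$ add the hidden point $u-\frac12\mathbf 1$. The *pocket* of $u$ is $[u-\mathbf 1,u-\frac12\mathbf 1]$. Its interior can be dominated only by its own hidden point.

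The corners form an antichain, so a line with positive direction meets at most one pocket. Suppose the line of a call misses the pocket of $u$. Its last point $x\le u-\frac12\mathbf 1$ then has $x_j<u_j-1$ for some $j$. So $u-\mathbf e_j>x$, and the hidden point of $u$ is not a maximizer. Each call therefore probes at most one pocket and is unaffected by the others. By symmetry, $T$ calls find at most $nT/H\le n/2$ hidden points in expectation. The expected regret is at least $cn$.

For $m<2n$, we have $R_m\le Wm^{-\alpha}+n\le CWm^{-\alpha}$. For $m\ge2n$, taking all hidden points and $m-n$ points of $\Delta$ gives $R_m\le CWm^{-\alpha}$ as well. Since $|\mathbb B|\le W$, we can rescale the axes so that $\mathcal Y$ lies in the unit cube and volumes are divided by $CW$. This puts $\mathcal Y$ in $\mathcal F_\alpha$ and preserves the family of hypervolume scalarizations. Thus $cW^{p-1}\le\tilde O(H^{-\beta})$. As $H\le W$, this gives (b).

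**(b) implies (c).** Projecting along the longest side of $\mathbb B$ shows that $H_\alpha(W)\le W^\kappa$. So $H_\alpha(W)=\tilde O(W^\gamma)$, where $\gamma=\min\{\kappa,(1-p)/\beta\}\in[p,1)$. Fix $\mathcal Y\in\mathcal F_\alpha$. We first show that
$$S_m=\tilde O(m^{1-1/\gamma}). \tag{6}$$

Draw the shift $\zeta$ uniformly from $[0,1]^k$. Almost surely, the $\sigma$-grid has $1/|\sigma|$ points in the unit cube. Those in $D$ form a down-set $\Delta_\sigma$. Let $X_{\sigma,t}$ count the points of $\Delta_\sigma$ not dominated by a fixed optimal set of $2^t$ points of $\mathcal Y$. Then $\mathbb EX_{\sigma,t}=R_{2^t}/|\sigma|$. Rounding these optimal sets down to the grid shows that $\Delta_\sigma$ has weight at most
$$W_\sigma=\frac1{|\sigma|}+\sum_{t\ge0:\ 2^t\le1/|\sigma|}2^{(t+1)\alpha}X_{\sigma,t}.$$
We have $\mathbb E\,|\sigma|W_\sigma\le C\log(2/|\sigma|)$, and at most $(t+1)^{k-1}$ shapes have volume $2^{-t}$. So $\sum_\sigma|\sigma|W_\sigma\log^{-k-2}(2/|\sigma|)$ has expectation at most $C$. Fix a shift for which it is at most $C$. For every $\sigma$, the up-set $U=[0,1]^k\setminus D$ now has $\tilde O(|\sigma|^{-\gamma})$ $\sigma$-corners.

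Given $\tau\le1$, take as the points $e_i$ all $\sigma$-corners with $|\sigma|\ge\tau$. There are $\tilde O(\tau^{-\gamma})$ of them. Since $U$ is relatively open, each positive $y\in U$ lies strictly above another point of $U$. By Lemma 13, $y\in[g+\sigma,g+4\sigma]$ for some $\sigma$-corner $g$. So the part of $U$ lying above no $e_i$ has volume at most
$$\sum_{|\sigma|<\tau}3^k|\sigma|\cdot\tilde O(|\sigma|^{-\gamma})=\tilde O(\tau^{1-\gamma}).$$
Take as the points $y_i$ an optimal set of $\lceil\tau^{-\gamma}\rceil$ points. Its regret is at most $2k\tau^{\alpha\gamma}\le2k\tau^{1-\gamma}$. This proves (6).

Now use (4) with $m=\lceil(T/u_j)^\gamma\rceil$. Since $T^{-r}\le u_j\le2$, we get $u_{j+1}\le K(u_j/T)^{1-\gamma}$ with $K=\operatorname{polylog}T$. Iterating,
$$u_j\le2K^{1/\gamma}\,T^{-(1/\gamma-1)(1-(1-\gamma)^j)}.$$
For $j=r-1$ we have $(1-\gamma)^j\le e^{-pj}\le1/\ln T$, so $u_{r-1}=\tilde O(T^{1-1/\gamma})$. Finally, (5) with $m=\lceil T^{p/\gamma}\rceil$ gives expected regret $\tilde O(T^{-(1-p)/\gamma})$, which is $\tilde O(T^{-\beta})$. ∎

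*Proof of Lemma 11.* A corner with some coordinates equal to $1$ is a corner of the corresponding face of $\mathbb B$. Restricting to a face increases neither $h$ nor any $V_i$, and a face of dimension at most one has at most one corner. It therefore suffices to count the corners with all coordinates greater than $1$, in each dimension $k\ge2$.

For such a corner $u$ and each $j$, let $i(u,j)$ be the index of the first box containing $u-\mathbf e_j$. Write $y=y^{i(u,j)}$. Then $y_j=u_j-1$, and no point of $[u-\mathbf e_j,y]$ lies in an earlier box. Put $a_{jj}=1$. For $l\ne j$, let $a_{jl}$ be the power of two with
$$a_{jl}\le y_l-u_l+1<2a_{jl}.$$
Thus $\prod_la_{jl}\le V_{i(u,j)}$. There are at most $C(\log2|\mathbb B|)^{k^2}$ possible matrices $(a_{jl})$. Fix one, and consider only the corners that have this matrix.

Any two such corners $u,u'$ satisfy, for each $j$,
$$|u_l-u'_l|<a_{jl}\ \text{ for all }l\ne j\quad\Longrightarrow\quad u_j=u'_j. \tag{7}$$
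Indeed, suppose $u'_j>u_j$. Then $y'=y^{i(u',j)}$ has $y'_j\ge u_j$, and $y'_l\ge u'_l+a_{jl}-1\ge u_l$ for $l\ne j$. This would put $u$ in $\Delta$.

Choose a row $j$ whose $(h+1)$-th largest entry $\mu$ is as small as possible. Let $M=a_{jl}$ be a largest entry of this row, and let $P$ be the product of the row. The row contains a $1$, and $k-h-1\le h$. Hence
$$P\le M^h\mu^{k-h-1}\le(M\mu)^h.$$

Fix $i$. The corners with $i(u,j)=i$ lie in a box with side lengths $a_{j1},\dots,a_{jk}$. We claim that there are at most $P/(M\mu)$ of them. If $\mu=1$, this holds because a corner is determined by its coordinates other than $l$.

Suppose $\mu>1$. By the choice of $j$, rows $j$ and $l$ each have at least $h+1$ entries that are at least $\mu$. Since $2h+2>k$, some column $t$ has $a_{jt},a_{lt}\ge\mu$. Diagonal entries equal $1$, so $t\notin\{j,l\}$. Cut side $t$ of the box into intervals of $\mu$ integers. Specify the interval containing $u_t$ and all coordinates of $u$ other than $l$ and $t$. There are $P/(M\mu)$ choices. Each choice determines $u_l$, by (7) applied to row $l$. It then determines $u_t$, since the corners form an antichain. This proves the claim.

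If index $i$ occurs at all, then $V_i\ge P$, and so $P/(M\mu)\le P^{1-1/h}\le V_i^{1-1/h}$. Sum over $i$ and over the matrices. ∎

*Proof of Theorem 12.* Suppose $\alpha(h-1)\le1$, which is equivalent to $1-1/h\le p$. Let $\Delta$ have weight at most $W$. Concatenate its best dominating sets of sizes $1,2,4,\dots$ until $\Delta$ is covered. This takes $O(\log2W)$ sets.

The numbers $V_i$ belonging to the set of size $2^t$ sum to at most $CW2^{-t\alpha}$. By Hölder's inequality and $\alpha p=1-p$, this set contributes at most
$$\sum_iV_i^{\,p}\le2^{t(1-p)}(CW2^{-t\alpha})^p=CW^p$$
to the sum in Lemma 11. So $H_\alpha(W)=\tilde O(W^p)$, which is statement (b) of Theorem 10 with $\beta=\alpha$.

Now suppose $\alpha(h-1)>1$. We use a product construction of the kind behind the classical corner lower bounds [9, 10]. Let $\mathbb B=\{1,\dots,a\}^{2h}$, with one more coordinate of length $1$ if $k$ is odd. Split the first $2h$ coordinates into halves $x,x'$ and put
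$$\Delta=\Big\{(x,x'):\ \sum_lx_l<a\ \text{ or }\ \sum_lx'_l<a\Big\}.$$
Every point whose two sums both equal $a$ is a corner. So for large $a$ there are at least $ca^{2h-2}$ corners.

The set $\Delta$ is a union of two cylinders over $h$-dimensional down-sets. By Lemma 3(b) in dimension $h$, some $m$ points dominate all but $Ca^{2h}m^{-1/(h-1)}$ of its points. Moreover, $2a^{h-1}$ points dominate all of it. Since $\alpha>1/(h-1)$, its weight is at most $Ca^{2h-1+\alpha(h-1)}$. Statement (b) of Theorem 10 therefore requires
$$2h-2\le\frac{1-p}{\beta}\,\big(2h-1+\alpha(h-1)\big).$$
Rearranging gives the stated bound on $\beta$. ∎
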